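# Linearizing the Regret of Spanning Trees in a Game against Nature with Interval Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper the minmax regret spanning tree problem is studied for a scenario set that is a union of $k$ interval scenarios. It is shown that the maximal regret under an interval scenario is approximated within $17/9$, on all spanning trees simultaneously, by the regret under a single cost vector plus a constant. Both can be computed in polynomial time. The factor cannot be lowered below $3/2$, and no factor below 2 works for all discrete optimization problems. In consequence, $k$ interval scenarios can be replaced with $k+1$ ordinary ones at the loss of a factor $17/9$. For every fixed $k$ this gives a deterministic polynomial time $(17/9+\varepsilon)$-approximation algorithm for spanning trees, in place of the known ratio $2k$.

**Keywords** Spanning tree, minmax regret, interval scenarios, approximation algorithm

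**JEL classification** C61, C79

## 1. Introduction

A network often has to be designed before the costs of its links are known. Some of this uncertainty is global, since one event can change many costs together. The rest is local, since even when the event is known each cost can only be placed in some range. Kasperski (2008) described both kinds in one game against nature. In his model nature picks one of $k$ *interval scenarios*, each a Cartesian product of intervals, and then a cost vector in it. The decision maker seeks a solution with the smallest maximal regret. He proved that a solution optimal for the sum of the $k$ midpoint vectors is a $2k$-approximate one.

The two factors in this ratio have different origins. The factor $k$ is present already for ordinary scenarios, that is for single cost vectors. For spanning trees and fixed $k$ it can then be removed, because Aissi et al. (2007) constructed a fully polynomial time approximation scheme (FPTAS). Further methods for ordinary scenarios aggregate them (Goerigk and Chassein 2016) or replace them with a representative one (Goerigk 2018). They do not directly help with an interval scenario, which has exponentially many extreme cost vectors.

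The factor 2 comes from the midpoint algorithm of Kasperski and Zieliński (2006) for one interval scenario. Bounds depending on the instance are available (Chassein and Goerigk 2015), but 2 is the best published worst case ratio for spanning trees that we know of. The problem is NP-hard for $k=1$ (Aron and van Hentenryck 2004, Averbakh and Lebedev 2004). Unless P=NP, it has no approximation scheme (Lee et al. 2025) and cannot be approximated within $1.0025$ (Kasperski and Zieliński 2026).

In this paper we ask how much is lost when local uncertainty is eliminated from the model. A good tree for each interval scenario is not enough for this purpose, because a compromise among $k$ scenarios may be far from all these trees. We need a simple description of the maximal regret of *every* tree. Our main result is that for each interval scenario $\tilde{\mathbf c}$ one can compute in polynomial time a vector $\mathbf s\in\tilde{\mathbf c}$ and a number $\sigma\ge0$ such that

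$$\max_{\mathbf c\in\tilde{\mathbf c}}D(X,\mathbf c)\;\le\;D(X,\mathbf s)+\sigma\;\le\;\frac{17}{9}\max_{\mathbf c\in\tilde{\mathbf c}}D(X,\mathbf c)$$

for all spanning trees $X$, where $D(X,\mathbf c)$ is the regret of $X$ under $\mathbf c$. It follows that the problem with any fixed number of interval scenarios is approximable within $17/9+\varepsilon$. For small $\varepsilon$ this ratio is below 2, and it does not depend on $k$. If the interval scenarios have known probabilities, then the expected maximal regret is approximable within $17/9$ even when $k$ is a part of the input.

The plan of the paper is the following. In Section 2 we state the problem, show what cannot be expected of a linearization, and express the regret by ranks of edge sets. Section 3 contains the main step, an affine estimate of the rank function of a graph. In Section 4 we derive the linearization and the approximation algorithms.

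## 2. Minmax regret spanning tree problem with interval scenarios

Let $G=(V,E)$ be a connected graph, possibly with parallel edges, and let $\Phi$ be the set of its spanning trees. We keep the notation of Kasperski (2008). For a cost vector $\mathbf c$ we write

$$F(X,\mathbf c)=\sum_{e\in X}c_e,\qquad \hat F(\mathbf c)=\min_{X\in\Phi}F(X,\mathbf c),\qquad D(X,\mathbf c)=F(X,\mathbf c)-\hat F(\mathbf c).$$

An interval scenario is a set $\tilde{\mathbf c}=\times_{e\in E}[\underline c_e,\bar c_e]$ with nonnegative rational endpoints. Put $D(X,\tilde{\mathbf c})=\max_{\mathbf c\in\tilde{\mathbf c}}D(X,\mathbf c)$. This maximum is attained at the vector $\bar{\mathbf c}_X$ that has upper costs on $X$ and lower costs elsewhere, because $\bar{\mathbf c}_X$ maximizes $F(X,\mathbf c)-F(Y,\mathbf c)$ for every $Y$. Given $\tilde{\mathbf c}^1,\dots,\tilde{\mathbf c}^k$, let $D^j(X)=D(X,\tilde{\mathbf c}^j)$ and $D(X)=\max_jD^j(X)$. We consider the problem

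$$\text{MINMAX REGRET:}\quad OPT=\min_{X\in\Phi}D(X).$$

We identify sets with their characteristic vectors and write $w(A)=\sum_{e\in A}w_e$. An affine function $L$ will be called a *$\rho$-linearization* of $\tilde{\mathbf c}$ if

$$D(X,\tilde{\mathbf c})\le L(X)\le\rho\,D(X,\tilde{\mathbf c})\quad\text{for all }X\in\Phi .$$

**Example 1.** Let $G$ have nodes $1,2,3$ and edges $e_1=\{1,2\}$, $e_2=\{1,3\}$, $e_3=\{2,3\}$, $e_4=\{1,3\}$, with intervals $[0,0]$, $[0,1]$, $[0,1]$, $[1,1]$. The trees $\{e_2,e_3\}$ and $\{e_1,e_4\}$ both have maximal regret 1. The trees $\{e_1,e_2\}$ and $\{e_3,e_4\}$ have maximal regrets 1 and 2. An affine function has the same sum on both pairs, so $3\le2\rho$. Hence no factor below $3/2$ works for all graphs. □

**Example 2.** For a general solution set $\Phi$ the situation is worse. Let $m=2^d$, let $Z$ be the set of nonzero vectors of $GF(2)^d$, and let $E=Z\times\{0,1\}$, with all intervals equal to $[0,1]$. Let $\Phi$ consist of the sets $\{(z,f(z)):z\in Z\}$, where $f$ is one of the $m$ linear functions or the constant 1.

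The maximal regret of a solution is the largest Hamming distance from its function to another of these functions. It equals $m-1$ for the two constants and $m/2$ for all other solutions. The two constants have the same average characteristic vector as the $m$ linear functions. Therefore

$$m-1\le\rho\,\frac{(m-1)+(m-1)m/2}{m},$$

that is $\rho\ge2m/(m+2)$. So no factor below 2 works for all discrete optimization problems. □

### 2.1 Decomposition of the regret into levels

For a set of edges $A$, the *rank* $r(A)$ is the size of a largest forest in $A$, and the *nullity* is $\nu(A)=|A|-r(A)$. The nullity is nondecreasing, and $\nu(A\cup B)\ge\nu(A)+\nu(B)$ for disjoint $A$ and $B$.

Fix $\tilde{\mathbf c}$ and let $T=\max_e\bar c_e$. For $t\ge0$ put $U_t=\{e:\bar c_e\le t\}$. Let $H_t$ be obtained from $G$ by deleting the edges with $\underline c_e>t$, contracting $U_t$ and deleting loops. Denote its edge set, rank and nullity by $W_t$, $r_t$ and $\nu_t$. Define the affine function

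$$n_t(X)=r(U_t)-|X\cap U_t|.$$

The next lemma applies the standard threshold formula for the cost of a spanning tree.

**Lemma 1.** *For every $X\in\Phi$ and every $t$ it holds $\nu_t(X\cap W_t)\le n_t(X)$. Moreover*

$$D(X,\tilde{\mathbf c})=\int_0^T\big[r_t(W_t\setminus X)+n_t(X)\big]\,dt. \tag{1}$$

*Proof.* Since $X$ is a forest,

$$|X\cap U_t|+|X\cap W_t|\le r(U_t\cup(X\cap W_t))=r(U_t)+r_t(X\cap W_t).$$

This is the first claim.

Let $E_t$ be the set of edges of cost at most $t$ under $\bar{\mathbf c}_X$. A tree $Y$ has cost $\int_0^T(|V|-1-|Y\cap E_t|)\,dt$, and the tree found by Kruskal's algorithm has $|Y\cap E_t|=r(E_t)$ for all $t$. Hence $D(X,\tilde{\mathbf c})=\int_0^T(r(E_t)-|X\cap E_t|)\,dt$. Finally, $X\cap E_t=X\cap U_t$ and $r(E_t)=r(U_t)+r_t(W_t\setminus X)$. □

The only nonlinear term in (1) is the rank of the complement of $X$. We study it in the next section.

## 3. An affine estimate of the rank function

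In this section $H=(V,W)$ is an arbitrary loopless graph, $X$ is an arbitrary subset of $W$, and $\bar X=W\setminus X$. Let $\kappa(A)$ be the number of components of $(V,A)$ that contain an edge. Then $r(A)+\kappa(A)$ is the number of nodes touched by $A$.

For $x\in[0,1]^W$ we always write $y_e=1-x_e$. Define

$$g_A(x)=r(A)+y(W\setminus A),\qquad g(x)=\min_{A\subseteq W}g_A(x).$$

Each $g_A$ is affine and $r(\bar X)\le g_A(X)$. We seek a convex combination of these functions that is not too large at any $X$. We will compare $g$ with two quantities in which $\kappa(\bar X)$ appears with opposite signs, and then cancel this term.

We use the following classical facts, which also hold for graphs with loops (Edmonds 1970, Grötschel et al. 1988, Schrijver 2003).

- **(F1)** Let $P=\{z\ge0:z(A)\le r(A)\text{ for all }A\subseteq W\}$ and $w\ge0$. Every maximal vector $z\in P$ with $z\le w$ satisfies $z(W)=\min_A[r(A)+w(W\setminus A)]$.
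- **(F2)** Call $B\subseteq W$ *sparse* if $|A|\le2r(A)$ for all $A\subseteq B$. The convex hull of the sparse sets is $\{w\in[0,1]^W:w(A)\le2r(A)\text{ for all }A\}$. A sparse set of maximal weight can be found in polynomial time.
- **(F3)** The smallest minimizer of a submodular function can be found in polynomial time.

### 3.1 A bound from sparse subgraphs

**Lemma 2.** *Consider any graph, possibly with loops. If $x\in[0,1]^W$ and $x(A)-r(A)\le\delta$ for all $A\subseteq W$, then $g(x)\le y(B)+\delta/2$ for some sparse set $B$.*

*Proof.* By (F1) there is $z\in P$ with $z\le y$ and $z(W)=g(x)$. Put $\omega_e=z_e/y_e$, with $\omega_e=0$ if $y_e=0$, and put $w_e=\omega_ex_e$. Then $z+w=\omega\le1$ and $w\le x$.

If $y_e\ge1/2$, then $w_e\le z_e$. So the restriction of $w$ to these edges belongs to $P$. Extend it to a maximal $w'\in P$ with $w'\le w$. By (F1),

$$w(W)-w'(W)=\max_A[w(A)-r(A)]\le\delta .$$

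The vector $w-w'$ is supported on edges with $y_e<1/2$. Hence

$$\sum_ey_e(z_e+w'_e)=\sum_ey_e\omega_e-\sum_ey_e(w_e-w'_e)\ge g(x)-\delta/2 .$$

By (F2), $z+w'$ is a convex combination of sparse sets. One of them has the required weight. □

The quantity $2r-\kappa$ in the next lemma assigns $2p-3$ to a component with $p\ge2$ nodes. This count is familiar from rigidity theory (Laman 1970).

**Lemma 3.** *Given a rational $x\in[0,1]^W$, one can find in polynomial time an affine function $\ell_1$ such that $\ell_1(x)\ge g(x)$ and*

$$\ell_1(X)\le2r(\bar X)-\kappa(\bar X)+\nu(X)\quad\text{for all }X\subseteq W. \tag{2}$$

*The encoding length of $\ell_1$ is bounded by a polynomial in the size of $H$ alone.*

*Proof.* Let $H'=(V,W')$ be the simple graph obtained by keeping one edge of each parallel class. Let $S\subseteq W'$ consist of the edges with no parallel edge in $H$. Put $x'_e=x_e$ on $S$, $x'_e=0$ on $W'\setminus S$, and $y'_e=1-x'_e$.

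Let $g'$ be the function $g$ of the graph $H'$. The minimum defining $g'(x')$ is attained at a set containing $W'\setminus S$, because $y'_e=1$ on those edges. Adding all parallel copies to this set shows that $g(x)\le g'(x')$.

Let $B$ be a sparse set of $H'$ maximizing $y'(B)$. Call $C\subseteq B$ *tight* if $|C|=2r(C)$. By submodularity, unions and intersections of tight sets are tight. Call the minimal nonempty tight sets *cores*. They are pairwise disjoint and their union $K$ is tight, so $r(K)=|K|/2$ is the sum of their ranks. Each core has rank at least 2, since $H'$ is simple. The cores can be found by computing, with (F3), the smallest tight set containing each edge, when there is one.

Using (F3) again, choose $A\subseteq W'$ maximizing $x'(A)-r(A)$. Keeping $B$, $K$ and $A$ fixed, define the following affine function of $x$:

$$\ell_1(x)=y'(B)-\tfrac12\big[r(K)-x'(K)\big]+\tfrac12\big[x'(A)-r(A)\big]. \tag{3}$$

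Its coefficients are half-integers of absolute value $O(|W|)$.

We first evaluate $\ell_1$ at the given point. Let $\mu=r(K)-x'(K)$ and $\delta=x'(A)-r(A)$. Notice that $y'(K)=r(K)+\mu$. The contracted graph $H'/K$ has rank function $r_K(C)=r(C\cup K)-r(K)$, and

$$x'(C)-r_K(C)=x'(C\cup K)-r(C\cup K)+\mu\le\delta+\mu\quad\text{for }C\subseteq W'\setminus K.$$

If $B'$ is sparse in $H'/K$, then $B'\cup K$ is sparse in $H'$. Indeed, for $C\subseteq B'\cup K$ submodularity gives

$$|C|\le2r(C\cap K)+2[r(C\cup K)-r(K)]\le2r(C).$$

Hence $y'(B')\le y'(B)-y'(K)$. We restrict the minimum defining $g'$ to sets containing $K$ and apply Lemma 2 to $H'/K$. This yields

$$g(x)\le g'(x')\le r(K)+y'(B)-y'(K)+\tfrac12(\delta+\mu)=\ell_1(x).$$

It remains to prove (2). Fix $X$, put $X'=X\cap S$, and let $h$ be the number of parallel classes of size at least 2 contained in $X$. Then

$$\nu(X)\ge\nu(X')+h. \tag{4}$$

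Let $R\subseteq W'$ consist of the edges whose parallel class meets $\bar X$. The sets $R$ and $\bar X$ define the same components, and $R$ is obtained from $W'\setminus X'$ by removing $h$ edges. Let $f$ be the number of cores contained in $R$.

A component of $(V,R)$ with $p\ge2$ nodes contains at most $2(p-1)$ edges of $B\cap R$. In case of equality these edges form a nonempty tight set, which contains a core. Summing over the components we get

$$|B\setminus X'|\le|B\cap R|+h\le2r(\bar X)-\kappa(\bar X)+f+h. \tag{5}$$

The $f$ cores in $R$ are disjoint from $X'$, so $r(X'\cap K)\le r(K)-2f$. Consequently

$$r(K)-|X'\cap K|\ge2f-\nu(X'). \tag{6}$$

Also $|X'\cap A|-r(A)\le\nu(X')$. Substituting this, (5) and (6) into (3) gives $\ell_1(X)\le2r(\bar X)-\kappa(\bar X)+h+\nu(X')$. Now (2) follows from (4). □

### 3.2 A bound from a linear programming formulation

The second bound uses the fact that the edges of a forest can be assigned to distinct endpoints. Its proof needs three auxiliary functions on $[0,1]$. Let

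$$\beta(q)=\max\Big\{\frac1{20},\frac{25q-11}{20}\Big\}.$$

For $q\le7/23$ let $\gamma(q)=\dfrac{8q}{5(1-q)}$ and $\theta(q)=0$. For $q>7/23$ let

$$\gamma(q)=\frac7{10},\qquad\theta(q)=\max\{0,1-\varphi(q)\},\qquad\text{where }\varphi(q)=\frac{31-6q-25q^2}{80q}.$$

The function $\gamma$ is nondecreasing and at most $7/10$. Since $\varphi$ decreases to $\varphi(1)=0$, the function $\theta$ is nondecreasing with values in $[0,1]$. We write $a^+=\max\{a,0\}$.

**Lemma 4.** *For all $0\le y\le q\le p\le1$ it holds*

$$\theta(q)+q\beta(q)+(1-q)\gamma(q)\le\tfrac{17}{10}\,q, \tag{7}$$

$$(1-\theta(q))\,y+(\gamma(q)-\beta(q))^+(q-y)+(\gamma(q)-\beta(p))^+(p-y)\le\gamma(q)(1-y). \tag{8}$$

*Proof.* We begin with (7). If $\theta(q)=0$, then $q<1/3$, because $\varphi(1/3)=59/60$. So $\beta(q)=1/20$, and (7) follows from $(1-q)\gamma(q)\le8q/5$.

If $\theta(q)>0$, then the right-hand side of (7) minus the left-hand side, multiplied by $80q$, equals $31-142q+167q^2-80\beta(q)q^2$. For the two branches of $\beta$ this is

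$$163q^2-142q+31\qquad\text{or}\qquad(1-q)(100q^2-111q+31).$$

The quadratics have discriminants $-48$ and $-79$, so both expressions are nonnegative.

Inequality (8) is affine in $y$, so it suffices to check $y=0$ and $y=q$. Write $\gamma=\gamma(q)$. For every $s\in[0,1]$ we have

$$0\le\tfrac7{10}-\beta(s)\le\tfrac54(1-s). \tag{9}$$

Since $\gamma\le7/10$, it follows that

$$(\gamma-\beta(s))^+s\le\tfrac{10}{7}\gamma\big(\tfrac7{10}-\beta(s)\big)s\le\tfrac{10}{7}\cdot\tfrac5{16}\gamma\le\tfrac12\gamma .$$

Taking $s=q$ and $s=p$ proves (8) for $y=0$.

For $y=q$ we must show that $(1-\theta(q))q+\Lambda\le\gamma(1-q)$, where $\Lambda=(\gamma-\beta(p))^+(p-q)$. If $q>7/23$, then (9) gives $\Lambda\le\frac54(1-p)(p-q)\le\frac5{16}(1-q)^2$. This suffices, because

$$(1-\theta(q))q\le q\varphi(q)=\tfrac7{10}(1-q)-\tfrac5{16}(1-q)^2 .$$

If $q\le7/23$, the claim reads $\Lambda\le3q/5$. The function $\beta$ is constant on $[0,12/25]$, so we may assume $p\ge12/25$. Then $\Lambda=\psi(p)^+$ for the concave quadratic

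$$\psi(p)=\big(\gamma+\tfrac{11}{20}-\tfrac54p\big)(p-q).$$

Suppose that $q\le1/5$. Then $\gamma\le2q$ and $\psi'(12/25)=\gamma+\frac54q-\frac{13}{20}\le0$. Hence $\psi(p)\le(2q-\frac1{20})(\frac{12}{25}-q)$. Subtracting this bound from $3q/5$ leaves $2q^2-\frac{41}{100}q+\frac3{125}$, which is positive because its discriminant is negative.

Suppose that $1/5\le q\le7/23$. The maximum of $\psi$ over all real $p$ is $\frac15(\gamma+\frac{11}{20}-\frac54q)^2$, so it is enough to show that

$$\big(\gamma(q)+\tfrac{11}{20}-\tfrac54q\big)^2\le3q .$$

The left-hand side is the square of a positive convex function, so it is convex. At the two endpoints the inequality reads $49/100\le3/5$ and $400/529\le483/529$. Hence it holds on the whole interval. □

**Lemma 5.** *Given a rational $x\in[0,1]^W$, one can find in polynomial time an affine function $\ell_2$ such that $\ell_2(x)\ge g(x)$ and*

$$\ell_2(X)\le\tfrac{17}{10}\big[r(\bar X)+\kappa(\bar X)\big]+\tfrac7{10}\nu(X)\quad\text{for all }X\subseteq W. \tag{10}$$

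*The encoding length of $\ell_2$ is bounded by a polynomial in the size of $H$ alone.*

*Proof.* Let $\mathrm{val}(x)$ be the optimal value of the following program:

$$
\begin{aligned}
\min\ &\tfrac{17}{10}\sum_{v\in V}q_v+\tfrac7{10}\sum_{e\in W}\xi_e\\
&b_{eu}+b_{ev}+d_{eu}+d_{ev}+\xi_e=x_e&&e=\{u,v\}\in W\\
&q_v-b_{ev}\ge1-x_e&&e\in W,\ v\in e\\
&\textstyle\sum_{e\ni v}b_{ev}\le q_v&&v\in V\\
&\textstyle\sum_{e\ni v}d_{ev}\le1-q_v&&v\in V\\
&q,b,d,\xi\ge0
\end{aligned}\tag{11}
$$

It is feasible, since we can take $q=1$, $b=d=0$ and $\xi=x$.

Consider first $x=X$. Choose a maximal forest in $X$, root its trees, and assign each forest edge to its endpoint farther from the root. Set $q_v=1$ if $v$ is touched by $\bar X$, and $q_v=0$ otherwise. If $e$ is assigned to $v$, set $b_{ev}=q_v$ and $d_{ev}=1-q_v$. Set $\xi_e=1$ on the other $\nu(X)$ edges of $X$, and set all remaining variables to 0. This solution is feasible, so $\mathrm{val}(X)$ is at most the right-hand side of (10).

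We next show that $g(x)\le\mathrm{val}(x)$ for every $x\in[0,1]^W$. Take any feasible solution. For $\tau\in[0,1)$ let $V_\tau=\{v:\theta(q_v)>\tau\}$, and let $A_\tau$ be the set of edges with both ends in $V_\tau$. Since $r(A_\tau)\le|V_\tau|$, integrating $g(x)\le g_{A_\tau}(x)$ over $\tau$ gives

$$g(x)\le\sum_{v}\theta(q_v)+\sum_{e=\{u,v\}}\big(1-\theta(\min\{q_u,q_v\})\big)\,y_e. \tag{12}$$

Let $e=\{u,v\}$ with $q_u\le q_v$. The constraints give $0\le b_{eu}\le q_u-y_e$ and $0\le b_{ev}\le q_v-y_e$. By (8), the first constraint of (11) and $\gamma(q_u)\le\gamma(q_v)\le7/10$, we obtain

$$
\begin{aligned}
(1-\theta(q_u))\,y_e&\le\gamma(q_u)x_e-\big(\gamma(q_u)-\beta(q_u)\big)b_{eu}-\big(\gamma(q_u)-\beta(q_v)\big)b_{ev}\\
&\le\beta(q_u)b_{eu}+\beta(q_v)b_{ev}+\gamma(q_u)d_{eu}+\gamma(q_v)d_{ev}+\tfrac7{10}\xi_e .
\end{aligned}
$$

We substitute this into (12), apply the two node constraints and then (7):

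$$g(x)\le\sum_v\big[\theta(q_v)+q_v\beta(q_v)+(1-q_v)\gamma(q_v)\big]+\tfrac7{10}\sum_e\xi_e\le\tfrac{17}{10}\sum_vq_v+\tfrac7{10}\sum_e\xi_e .$$

Thus $g(x)\le\mathrm{val}(x)$.

Finally, $x$ occurs only on the right-hand side of (11), so the dual feasible region does not depend on it. Compute an optimal basic dual solution for the given $x$, and let $\ell_2$ be its objective value regarded as an affine function of $x$. By duality, $\ell_2\le\mathrm{val}$ on the whole cube, with equality at the given point. A basic dual solution has encoding length polynomial in the size of $H$. □

### 3.3 Combining the two bounds

The functions $\ell_1$ and $\ell_2$ depend on the point $x$. We remove this dependence using the classical principle that an affine function can be placed between a concave function and a convex function lying above it. To make this step constructive we extract a small dual solution from a run of the ellipsoid method, as in Grötschel et al. (1988) and Carr and Vempala (2002).

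**Theorem 1.** *For every loopless graph $H=(V,W)$ one can compute in polynomial time a number $a_0$ and a vector $\pi\in[0,1]^W$ such that $a(X)=a_0+\pi(\bar X)$ satisfies*

$$r(\bar X)\le a(X)\le\tfrac{17}9\,r(\bar X)+\tfrac89\,\nu(X)\quad\text{for all }X\subseteq W. \tag{13}$$

*Proof.* Let $\mathcal L$ be the finite family of all functions $\ell=(17\ell_1+10\ell_2)/27$, where $\ell_1$ and $\ell_2$ can be returned by Lemmas 3 and 5. In this combination of (2) and (10) the terms with $\kappa$ cancel, so

$$\ell(X)\le\frac{51\,r(\bar X)+24\,\nu(X)}{27}=\tfrac{17}9\,r(\bar X)+\tfrac89\,\nu(X)\quad\text{for all }\ell\in\mathcal L,\ X\subseteq W. \tag{14}$$

By the same lemmas and (F3), for any rational $x\in[0,1]^W$ we can find in polynomial time $A\subseteq W$ and $\ell\in\mathcal L$ such that

$$g_A(x)=g(x)\le\ell(x). \tag{15}$$

For a nonempty family $\mathcal I$ of pairs $(A,\ell)$ consider the linear program

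$$\max\{\lambda:\ x\in[0,1]^W,\ \lambda\le g_A(x)-\ell(x)\text{ for all }(A,\ell)\in\mathcal I\}. \tag{16}$$

Each constraint has encoding length polynomial in the size of $H$. So there is a computable $\eta>0$ of polynomial encoding length such that, for every $\mathcal I$, the optimal value of (16) is either at most 0 or at least $\eta$.

Consider the polytope of all $x\in[0,1]^W$ satisfying $g_A(x)-\ell(x)\ge\eta$ for all pairs $(A,\ell)$. By (15) it is empty and has a polynomial time separation routine. The ellipsoid method detects this after polynomially many calls. The inequalities returned in these calls, together with those of the cube, already define an empty set. We thus get a family $\mathcal I=\{(A_i,\ell^i)\}$ of polynomial size for which the value of (16) is less than $\eta$, hence at most 0.

Solving the dual of this small program gives weights $\lambda_i\ge0$ with sum 1 such that

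$$\sum_i\lambda_i\,g_{A_i}(x)\le\sum_i\lambda_i\,\ell^i(x)\quad\text{for all }x\in[0,1]^W .$$

Put $a=\sum_i\lambda_ig_{A_i}$. It has the stated form, with $\pi_e=\sum_{i:e\notin A_i}\lambda_i$. The left inequality in (13) holds for each $g_{A_i}$, and the right one follows from (14). □

## 4. Choosing a spanning tree under several interval scenarios

We now return to the graph $G$. We first linearize each interval scenario separately and then solve the resulting problem with ordinary scenarios.

### 4.1 Linearization of an interval scenario

**Theorem 2.** *For every connected graph and every interval scenario $\tilde{\mathbf c}$ one can compute in deterministic polynomial time $\mathbf s\in\tilde{\mathbf c}$ and $\sigma\ge0$ such that*

$$D(X,\tilde{\mathbf c})\le D(X,\mathbf s)+\sigma\le\tfrac{17}9\,D(X,\tilde{\mathbf c})\quad\text{for all spanning trees }X. \tag{17}$$

*Proof.* The endpoints of the cost intervals divide $[0,T)$ into at most $2|E|$ pieces, on each of which $U_t$ and $H_t$ are constant. Apply Theorem 1 to $H_t$ once for each piece. Denote the result by $a_t$ and $\pi^t$, and put $\pi^t_e=0$ for $e\notin W_t$. Define

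$$L(X)=\int_0^T\big[a_t(X\cap W_t)+n_t(X)\big]\,dt .$$

Let $X\in\Phi$. By (13) and the inequality $\nu_t(X\cap W_t)\le n_t(X)$ of Lemma 1,

$$r_t(W_t\setminus X)+n_t(X)\le a_t(X\cap W_t)+n_t(X)\le\tfrac{17}9\big[r_t(W_t\setminus X)+n_t(X)\big].$$

Integrating and using (1), we see that $L$ is a $17/9$-linearization.

The coefficient of edge $e$ in $L$ is $s_e-T$, where

$$s_e=\bar c_e-\int_0^T\pi^t_e\,dt .$$

We have $\pi_e^t\in[0,1]$, and $\pi_e^t=0$ for $t$ outside $[\underline c_e,\bar c_e)$. So $\mathbf s\in\tilde{\mathbf c}$. All spanning trees have the same size, hence $L(X)-D(X,\mathbf s)$ is a constant $\sigma$ on $\Phi$. It equals the value of $L$ at a minimum spanning tree under $\mathbf s$, so it is nonnegative and can be computed in polynomial time. □

### 4.2 An approximation algorithm

Let $\mathcal A$ be an $\alpha$-approximation algorithm for the minmax regret spanning tree problem with $k+1$ ordinary scenarios. ALGORITHM LIN, shown in Figure 1, calls $\mathcal A$ once. The extra node and the extra scenario serve only to encode the constants $\sigma_j$.

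**Figure 1.** Reduction of interval scenarios to ordinary scenarios

> ALGORITHM LIN
>
> **Require:** A connected graph $G$ and interval scenarios $\tilde{\mathbf c}^1,\dots,\tilde{\mathbf c}^k$
>
> **Ensure:** A spanning tree $Y$ of $G$
>
> 1. For $j=1,\dots,k$ compute $\mathbf s^j$ and $\sigma_j$ from $\tilde{\mathbf c}^j$ by Theorem 2.
> 2. Form $G'$ by joining a new node to a node of $G$ with two parallel edges $f$ and $f'$.
> 3. For $j=1,\dots,k$ form scenario $j$ with costs $\mathbf s^j$ on $E$, $\sigma_j$ on $f$ and 0 on $f'$.
> 4. Form scenario 0 with cost $M=\sum_j(\sigma_j+\sum_es^j_e)$ on $f'$ and 0 elsewhere.
> 5. Run $\mathcal A$ on $G'$ with these scenarios, obtaining a tree $Y'$.
> 6. Output $Y=Y'\cap E$.

If $\mathcal A$ requires a simple graph, we subdivide every edge, leave its costs on one half and give the other half cost 0. A tree using only the first half can be switched to the second without increasing any cost, so the problem is unchanged.

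**Theorem 3.** *For every $k$, ALGORITHM LIN outputs a spanning tree $Y$ with $D(Y)\le\frac{17}9\alpha\cdot OPT$. Apart from the call to $\mathcal A$, it runs in deterministic polynomial time.*

*Proof.* Let $L^j(X)=D(X,\mathbf s^j)+\sigma_j$ and $L(X)=\max_jL^j(X)$. By (17),

$$D(X)\le L(X)\le\tfrac{17}9D(X)\quad\text{for all }X\in\Phi. \tag{18}$$

Every spanning tree of $G'$ is $X\cup\{f\}$ or $X\cup\{f'\}$ for some $X\in\Phi$. The first has regret $L^j(X)$ under scenario $j\ge1$ and regret 0 under scenario 0, so its maximal regret is $L(X)$. The second has regret $M\ge L(X)$ under scenario 0.

Hence the optimal value in $G'$ is $\min_{X\in\Phi}L(X)$, and the maximal regret of $Y'$ is at least $L(Y)$. Together with (18) this gives

$$D(Y)\le L(Y)\le\alpha\min_{X\in\Phi}L(X)\le\tfrac{17}9\alpha\cdot OPT .$$

The running time follows from Theorem 2. □

Aissi et al. (2007) proved that the minmax regret spanning tree problem has an FPTAS for every constant number of ordinary scenarios. Using it as $\mathcal A$ with $\alpha=1+9\varepsilon/17$, we get the following result.

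**Corollary 1.** *For every fixed $k$, the minmax regret spanning tree problem with $k$ interval scenarios has a deterministic $(17/9+\varepsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$.*

For $k=1$ no approximation scheme is needed, since a minimum spanning tree under $\mathbf s^1$ minimizes $L$. The hardness results recalled in Section 1 show that, unless P=NP, the constant $17/9$ in Corollary 1 cannot be replaced with 1 for any $k$.

### 4.3 Other rules of the game

Inequality (17) holds for all trees, so it can also be used when the criterion or the set of allowed decisions changes.

**Corollary 2.** *Each of the following problems can be approximated within $17/9$ in polynomial time, with $k$ being a part of the input.*

*(i) Given rational probabilities $p_1,\dots,p_k$, minimize $\sum_jp_jD^j(X)$ over $\Phi$, or over any subfamily of $\Phi$ on which linear costs can be minimized in polynomial time. The regret is still measured against all spanning trees.*

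*(ii) Find a probability distribution on $\Phi$ minimizing $\max_j\mathbb E[D^j(X)]$.*

*Proof.* For (i), choose an allowed tree that is cheapest under $\sum_jp_j\mathbf s^j$. It minimizes $\sum_jp_jL^j$, and the claim follows from (17).

For (ii), a distribution with mean characteristic vector $x$ satisfies

$$\mathbb E[D^j(X)]\le L^j(x)\le\tfrac{17}9\,\mathbb E[D^j(X)]\quad\text{for all }j .$$

So it suffices to minimize $\max_jL^j(x)$ over the spanning tree polytope and to write the minimizer as a convex combination of trees. Both steps take polynomial time (Grötschel et al. 1988). □

In (ii) nature chooses the global event before the tree is drawn, but chooses the local costs after seeing it. This differs from the randomized model of Mastin et al. (2014), in which nature does not see the drawn solution at all.

## 5. Conclusions

We have shown that, for spanning trees, an interval scenario can be replaced with one of its cost vectors and a constant, while changing the maximal regret of every tree by a factor of at most $17/9$. No factor below 2 has this property for general discrete optimization problems. The replacement separates local uncertainty from structural uncertainty, and for every fixed number of interval scenarios it yields a ratio below 2 in place of $2k$.

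The best factor in Theorem 2 lies between $3/2$ and $17/9$, and we have not determined it. Our construction uses the ellipsoid method and has not been tested computationally. A combinatorial way of computing the vector $\mathbf s$ would make a practical comparison with the midpoint algorithm possible.

## References

Aissi, H., Bazgan, C. and Vanderpooten, D. (2007). Approximation of Min-max and Min-max Regret Versions of Some Combinatorial Optimization Problems. *European Journal of Operational Research*, 179(2), 281–290.

Aron, I. and van Hentenryck, P. (2004). On the Complexity of the Robust Spanning Tree Problem with Interval Data. *Operations Research Letters*, 32(1), 36–40.

Averbakh, I. and Lebedev, V. (2004). Interval Data Minmax Regret Network Optimization Problems. *Discrete Applied Mathematics*, 138(3), 289–301.

Carr, R. and Vempala, S. (2002). Randomized Metarounding. *Random Structures and Algorithms*, 20(3), 343–352.

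Chassein, A. and Goerigk, M. (2015). A New Bound for the Midpoint Solution in Minmax Regret Optimization with an Application to the Robust Shortest Path Problem. *European Journal of Operational Research*, 244(3), 739–747.

Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*. New York, Gordon and Breach, 69–87.

Goerigk, M. (2018). Constructing Representative Scenarios to Approximate Robust Combinatorial Optimization Problems. arXiv:1802.09792.

Goerigk, M. and Chassein, A. (2016). On Scenario Aggregation to Approximate Robust Optimization Problems. arXiv:1611.09754.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin, Springer-Verlag.

Kasperski, A. (2008). Making Robust Decisions in Discrete Optimization Problems as a Game against Nature. *AUCO Czech Economic Review*, 2(3).

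Kasperski, A. and Zieliński, P. (2006). An Approximation Algorithm for Interval Data Minmax Regret Combinatorial Optimization Problems. *Information Processing Letters*, 97(5), 177–180.

Kasperski, A. and Zieliński, P. (2026). Inapproximability of Minmax Regret Optimization Problems with Interval Costs. arXiv:2612.24935.

Laman, G. (1970). On Graphs and Rigidity of Plane Skeletal Structures. *Journal of Engineering Mathematics*, 4(4), 331–340.

Lee, P.-H., Tsai, M.-T. and Wang, H.-L. (2025). On the Complexity of Finding 1-Center Spanning Trees. In *19th International Symposium on Algorithms and Data Structures (WADS 2025)*.

Mastin, A., Jaillet, P. and Chin, S. (2014). Randomized Minmax Regret for Combinatorial Optimization under Uncertainty. arXiv:1401.7043.

Schrijver, A. (2003). *Combinatorial Optimization. Polyhedra and Efficiency*. Berlin, Springer-Verlag.
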